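# TOTAL VARIATION UNIVERSALITY OF THE SAMPLE SPECTRUM AND THE LIMITS OF EIGENVALUE CRITERIA IN HIGH-DIMENSIONAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria such as AIC and BIC estimate the number of significant principal components from the sample eigenvalues. Without normality, these eigenvalues have no tractable likelihood. We determine this likelihood asymptotically. The standardized variables are i.i.d. with a smooth density $f$, and they and the ratios $f^{(j)}/f$ have moments of all orders. We assume that $p/n\to c\in(0,\infty)$, $c\ne1$, and that the covariance matrix is the identity apart from a fixed number of spiked eigenvalues in $(1,1+\sqrt c)$. We prove that the joint law of all the sample eigenvalues agrees, up to $o(1)$ in total variation, with that of an explicitly transformed normal spectrum. Its likelihood ratio against the normal law depends asymptotically only on the first two sample spectral moments, and on $f$ only through the fourth cumulant. It follows that no criterion based on the eigenvalues can consistently count such spikes. We also find the exact optimal error probabilities for tests between two such models.

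*Key words and phrases.* AIC, contiguity, Dyson Brownian motion, number of significant components, spiked model, total variation, universality.

## 1. Introduction

The number of significant components in principal component analysis (PCA) is commonly defined through the spiked model of Johnstone (2001). In this model the eigenvalues of the $p\times p$ covariance matrix $\Sigma$ satisfy
$$M_k:\qquad \lambda_1\ge\cdots\ge\lambda_k>\lambda_{k+1}=\cdots=\lambda_p=1. \tag{1.1}$$
We observe $y_i=\mu+\Sigma^{1/2}x_i$, $1\le i\le n$, where the coordinates of the $x_i$ are i.i.d. with mean 0 and variance 1. Put
$$S_n=\frac1{n-1}\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^\top. \tag{1.2}$$
By an *eigenvalue criterion* we mean any measurable function of the eigenvalues of $S_n$ that is used to select $k$. AIC, BIC, threshold rules and eigenvalue ratio rules are examples.

Let $p/n\to c$. Bai, Choi and Fujikoshi (2018) gave a gap condition on $\lambda_k$ under which AIC is consistent, and their proof does not use normality. In their Section 3.3 they also offered the intuition that the true model cannot be identified unless the leading sample eigenvalues leave the Marčenko–Pastur (MP) bulk. Separation takes place exactly when $\lambda_k>1+\sqrt c$ [Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)].

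For normal data this intuition is a theorem. Onatski, Moreira and Hallin (2013, 2014) expanded the likelihood of the eigenvalues and proved contiguity below $1+\sqrt c$. See also Johnstone and Onatski (2020) and Montanari, Reichman and Zeitouni (2017). All of these arguments rest on orthogonal invariance.

For nonnormal data, Dobriban (2017) and Jung, Chung and Lee (2021, 2023) found the best tests within the class of linear spectral statistics. To our knowledge it has been open whether some other function of the eigenvalues does better, or even detects a subcritical spike consistently.

The two usual tools do not answer this question. A lower bound cannot come from the likelihood of the full data, because an entrywise transformation of nonnormal data can reveal spikes below $1+\sqrt c$ [Perry et al. (2018), Jung, Chung and Lee (2021)]. Universality theorems concern a bounded number of eigenvalues [Tao and Vu (2012), Pillai and Yin (2014)], or particular statistics such as extreme gaps [Bourgade (2022)]. A lower bound must cover every function of the whole spectrum.

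The aim of this paper is to prove universality in that strong sense. Suppose that $c\neq1$, that the density of the coordinates satisfies the smoothness and moment condition (C3) below, and that all spikes are subcritical. Theorem 3.1 identifies the joint law of all the eigenvalues up to $o(1)$ in total variation. In particular, if the fourth cumulant vanishes, then no statistic of the spectrum can distinguish the population from a normal one, whatever its skewness. Theorem 3.2 deduces that no eigenvalue criterion can count subcritical spikes consistently, and that linear spectral statistics are asymptotically optimal among all tests based on the eigenvalues.

The proof extracts a small normal component from the data by the reverse heat flow of Erdős et al. (2010). It then couples two Dyson Brownian motions, as in Bourgade et al. (2016) and Landon, Sosoe and Yau (2019), and follows their difference along characteristics, as in Bourgade (2022). We also use changes of variables in the style of Johansson (1998) and Bekerman, Figalli and Guionnet (2015).

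The step that gives control of the whole spectrum is as follows. We first couple the mesoscopic fluctuations of the two initial spectra with polynomial accuracy. An energy estimate then brings the spectra closer, in Euclidean distance, than rigidity alone allows. This gain is enough for a last normal perturbation to turn Euclidean closeness into closeness in total variation.

Section 2 contains the conditions and the lemmas. The main results are stated and proved in Section 3, and Section 4 gives examples. Section 5 lists some conjectures. The new lemmas are proved in the Appendix.

## 2. Notation and preliminary lemmas

Put $N=n-1$, $c_n=p/N$ and $d=\min(p,N)$. We assume the following.

**(C1)** $c_n\to c\in(0,\infty)$ and $c\ne1$.

**(C2)** $\Sigma=I_p+H$ with $H=\sum_{r=1}^kh_ru_ru_r^\top$. Here $k\ge0$ and $h_r\in(0,\sqrt c)$ are fixed, and the $u_r$ are arbitrary deterministic orthonormal vectors.

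**(C3)** The coordinates have a fixed $C^\infty$ density $f$, with mean 0 and variance 1, such that
$$E|x|^q+E|f^{(j)}(x)/f(x)|^q<\infty\qquad\text{for all }j,q\ge1.$$

Write $\kappa=Ex^4-3$. Since $x$ has a density, $\kappa>-2$. Let $\ell=(\ell_1>\cdots>\ell_d)$ be the nonzero eigenvalues of $S_n$, and let $P_n$ be the law of $\ell$. Let $P_n^G$ be this law for normal data with the same $\Sigma$, and let $Q_n$ be this law for normal data with $\Sigma=I_p$.

For measures, $\|\cdot\|$ is the total variation norm, which is the $L^1$ norm of the density. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $P(|\xi|>N^\epsilon\zeta)\le N^{-A}$ for all $\epsilon,A>0$ and all large $n$.

Let $F$ be the MP law with ratio $c_n$ and edges $a,b=(1\mp\sqrt{c_n})^2$. Define $q_j$ by $F([q_j,\infty))=j/p$, with $q_d=a$. Fix a compact interval $\mathcal I\subset(0,\infty)$ that contains $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ in its interior. Put
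$$m(w)=\int\frac{dF(x)}{x-w},\qquad \omega(w)=\int\frac{x\,dF(x)}{x-w}.$$
The measure $x\,dF(x)$ is the semicircle law on $[a,b]$, so $|\omega|\le c_n^{-1/2}$. The MP equation gives
$$\omega=\frac m{1+c_nm},\qquad \frac1{1+c_nm}=1-c_n\omega,\qquad 1+(w-1-c_n)\omega=-c_n\omega^2. \tag{2.1}$$

The first lemma is from Bloemendal et al. (2014), Theorems 2.4, 2.5 and 2.10.

**LEMMA 2.1.** *Assume (C1). Let the dimensions of $W$ differ from $p\times N$ by $O(1)$. Suppose that $\sqrt NW$ has independent entries with mean 0 and variance 1, and that each of their moments is bounded uniformly. Put $R(w)=(WW^\top-w)^{-1}$.*

(i) *The nontrivial eigenvalues of $WW^\top$ lie within $O_\prec(N^{-2/3})$ of $[a,b]$. For $j\le d$, the $j$th largest of them is $q_j+O_\prec(N^{-2/3}\min(j,d+1-j)^{-1/3})$.*

(ii) *If $\operatorname{Re}w\in\mathcal I$ and $N^{-1/2}\le\operatorname{Im}w\le1$, then $R_{ii}(w)=m(w)+O_\prec((N\operatorname{Im}w)^{-1/2})$.*

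(iii) *Let $w=a-N^{-2/3+\epsilon}$ or $w=b+N^{-2/3+\epsilon}$, with $\epsilon>0$ small. For deterministic unit vectors $u,v$,*
$$u^\top WW^\top Rv=\omega\,u^\top v+O_\prec(N^{-1/3}),\qquad u^\top W^\top RWv=c_n\omega\,u^\top v+O_\prec(N^{-1/3}).$$

Define the polynomials $C_j$ by $C_j(2\cos\phi)=2\cos j\phi$. Let $Z_j$ be the statistic $\sum_iC_j((\ell_i-1-c_n)/\sqrt{c_n})$ minus its mean under $Q_n$, and let $Z=(Z_1,Z_2,\dots)$. In particular,
$$Z_1=\frac{\operatorname{tr}S_n-p}{\sqrt{c_n}},\qquad Z_2=\frac{\operatorname{tr}\{S_n-(1+c_n)I_p\}^2}{c_n}-(1+c_n)p-1.$$
Put $\beta_j=\sum_r(h_r/\sqrt c)^j$, and define two laws on sequences:
$$\Gamma_0=\bigotimes_{j\ge1}\mathcal N(0,2j),\qquad \Gamma_{\kappa,h}=\mathcal N(\beta_1,2+\kappa)\otimes\mathcal N(\beta_2+\kappa,4)\otimes\bigotimes_{j\ge3}\mathcal N(\beta_j,2j).$$
They are equivalent, because $\beta_j$ decays geometrically.

The next lemma summarizes the normal theory. Part (i) is the central limit theorem of Bai and Silverstein (2004), written in the Chebyshev basis. Part (ii) is due to Onatski, Moreira and Hallin (2013, 2014).

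**LEMMA 2.2.** *Assume (C1).*

(i) *Under $Q_n$, $Z$ converges in law to $\Gamma_0$. Centered linear statistics of functions analytic near the limiting support converge jointly to the corresponding Chebyshev series.*

(ii) *Under $Q_n$, uniformly for $h$ in compact subsets of $(0,\sqrt c)^k$,*
$$\log\frac{dP_n^G}{dQ_n}=-\frac12\sum_{r,i}\log\Big(1+c_n+h_r+\frac{c_n}{h_r}-\ell_i\Big)+\mathrm{const}_n(h)+o_P(1).$$
*The limit law is $\mathcal N(-v/2,v)$, where $v=\sum_j\beta_j^2/(2j)$.*

For $\Gamma\ll\Gamma_0$, we write $P_n\rightsquigarrow\Gamma$ if the following holds. For each $\epsilon>0$ there is a bounded continuous function $\rho\ge0$ of finitely many coordinates such that
$$\|\Gamma-\rho\Gamma_0\|<\epsilon,\qquad \limsup_n\|P_n-\rho(Z)Q_n\|<\epsilon.$$
Suppose that $P_n\rightsquigarrow\Gamma$ and $P_n'\rightsquigarrow\Gamma'$. By Lemma 2.2(i),
$$\|P_n-P_n'\|\to\|\Gamma-\Gamma'\|,\qquad \Big(Z,\frac{dP_n}{dQ_n},\frac{dP_n'}{dQ_n}\Big)\Rightarrow\Big(z,\frac{d\Gamma}{d\Gamma_0},\frac{d\Gamma'}{d\Gamma_0}\Big), \tag{2.2}$$
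where the second convergence is under $Q_n$ and $z\sim\Gamma_0$.

The linear statistic in Lemma 2.2(ii) has Chebyshev expansion $\sum_j\beta_jZ_j/(2j)$ in the limit. The limiting likelihood ratio has mean one, so the likelihood ratios are uniformly integrable. Hence
$$P_n^G\rightsquigarrow\Gamma_{0,h}, \tag{2.3}$$
and this remains true if the spikes vary with $n$ and converge to $h$.

We now state four lemmas that are proved in the Appendix. Fix
$$t=N^{-1/1200},\qquad \epsilon_0=10^{-4}.$$
Define a Markov kernel $\mathcal K$ on spectra as follows. Form the $p\times N$ diagonal matrix with entries $\sqrt{\ell_i}$, add independent $\mathcal N(0,t/N)$ variables to all its entries, and return the squared singular values divided by $1+t$. Then $\mathcal KQ_n=Q_n$.

**LEMMA 2.3.** *Assume (C1). Let $\ell,\tilde\ell\in\mathcal I^d$ be strictly decreasing. Suppose that $\|\ell-\tilde\ell\|_3\le N^{-2/3+\epsilon_0}$ and that, for every $\varphi\in C^2(\mathcal I)$,*
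$$\Big|\sum_i\varphi(\ell_i)-\sum_i\varphi(\tilde\ell_i)\Big|\le N^{-1/50}(\|\varphi'\|_\infty+\|\varphi''\|_\infty). \tag{2.4}$$
*Then $\|\mathcal K(\ell,\cdot)-\mathcal K(\tilde\ell,\cdot)\|\to0$, uniformly over such pairs.*

For $\kappa>-2$ and $s>0$, put $\sigma=\sqrt{1+\kappa/2}$ and $\tau=\sum_i\ell_i$. Define $\mathcal T_{\kappa,s}=\mathcal T_2\circ\mathcal T_1$, where
$$(\mathcal T_1\ell)_i=\ell_i\,\frac{s+\sigma(\tau-s)}{\tau},\qquad (\mathcal T_2\ell)_i=\ell_i\Big\{1+\frac{\kappa}{2p}(\ell_i-1-c_n)\Big\}. \tag{2.5}$$
If either formula fails to give a positive decreasing sequence, that map leaves its argument unchanged. This happens with vanishing probability in all our applications.

For a law $\nu$ with mean 0 and variance 1, define the $p\times n$ matrix
$$A_\nu=\Sigma^{1/2}X_\nu+\sqrt t\,H^{1/2}G, \tag{2.6}$$
where $X_\nu$ has i.i.d. entries with law $\nu$ and $G$ is an independent standard normal matrix. The columns of $A_\nu$ have covariance $\Sigma_t=I_p+(1+t)H$. Let $\ell^\nu$ be the $d$ largest eigenvalues of their sample covariance matrix (1.2). We write $\ell^G$ when $\nu$ is normal.

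**LEMMA 2.4.** *Assume (C1) and (C2). Let $\nu=\nu_n$ be standardized laws that have densities, each of whose moments is bounded in $n$, and whose fourth cumulants satisfy $\kappa_n\to\kappa>-2$. Then $\ell^\nu$ and $\mathcal T_{\kappa_n,\operatorname{tr}\Sigma_t}\ell^G$ can be coupled so that they satisfy the hypotheses of Lemma 2.3 with probability tending to one.*

**LEMMA 2.5.** *Under (C3) there are laws $\nu_n$ as in Lemma 2.4 with the following property. If $\xi\sim\nu_n$ and $g\sim\mathcal N(0,1)$ are independent, then the law of $(\xi+\sqrt t\,g)/\sqrt{1+t}$ is within $o(N^{-2})$ of $f$ in total variation.*

**LEMMA 2.6.** *Assume (C1). Let $\kappa_n\to\kappa>-2$ and $(s_n-p)/\sqrt{c_n}\to\beta_1$. If $P_n'\rightsquigarrow\Gamma_{0,h}$, then $\mathcal T_{\kappa_n,s_n}P_n'\rightsquigarrow\Gamma_{\kappa,h}$. If $P'_n\rightsquigarrow\Gamma$, then $\mathcal KP_n'\rightsquigarrow\Gamma$.*

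## 3. Main results

We determine the law of the spectrum in Section 3.1 and apply it to eigenvalue criteria in Section 3.2.

### 3.1. The joint law of the eigenvalues

**THEOREM 3.1.** *Suppose that (C1)–(C3) hold. Then $P_n\rightsquigarrow\Gamma_{\kappa,h}$. In particular:*

(i) *$P_n$, $P_n^G$ and $Q_n$ are mutually contiguous.*

(ii) *Under each of these laws,*
$$\log\frac{dP_n}{dP_n^G}=-\frac12\log\Big(1+\frac\kappa2\Big)+\frac{\kappa(Z_1-\beta_1)^2}{4(2+\kappa)}+\frac{\kappa(Z_2-\beta_2)}4-\frac{\kappa^2}8+o_P(1). \tag{3.1}$$

(iii) *$\|P_n-\mathcal T_{\kappa,\operatorname{tr}\Sigma}P_n^G\|\to0$. If $\kappa=0$, then $\|P_n-P_n^G\|\to0$.*

**PROOF.** Take $\nu=\nu_n$ from Lemma 2.5. Replace each of the $np$ standardized coordinates by an independent copy of $(\xi+\sqrt t\,g)/\sqrt{1+t}$. This changes the law of the data by $o(1)$ in total variation.

Since $\Sigma=I_p+H$, the matrix of the new $y_i-\mu$ has the law of
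$$(A_\nu+\sqrt t\,G')/\sqrt{1+t},$$
where $G'$ is an independent standard normal matrix. Let the columns of the $n\times N$ matrix $O$ be an orthonormal basis of the complement of $(1,\dots,1)^\top$. Centering amounts to multiplying by $O$ on the right, and $G'O$ is standard normal. Orthogonal invariance therefore gives
$$\|P_n-\mathcal K\operatorname{Law}(\ell^\nu)\|\to0.$$

Let $P_n'$ be the law of $\mathcal T_{\kappa_n,\operatorname{tr}\Sigma_t}\ell^G$. Apply Lemma 2.3 to the pair given by Lemma 2.4, and average over the coupling. We obtain
$$\|\mathcal K\operatorname{Law}(\ell^\nu)-\mathcal KP_n'\|\to0.$$
The spikes of $\Sigma_t$ converge to $h$, so $\operatorname{Law}(\ell^G)\rightsquigarrow\Gamma_{0,h}$ by (2.3). Lemma 2.6 then gives $\mathcal KP_n'\rightsquigarrow\Gamma_{\kappa,h}$. Hence $P_n\rightsquigarrow\Gamma_{\kappa,h}$.

The limiting likelihood ratios in (2.2) are positive and have mean one. Le Cam's first lemma gives (i). The explicit part of (3.1) is $\log(d\Gamma_{\kappa,h}/d\Gamma_{0,h})$ evaluated at $Z$, so (2.2) also gives (ii). Finally, $\mathcal T_{\kappa,\operatorname{tr}\Sigma}P_n^G\rightsquigarrow\Gamma_{\kappa,h}$ by Lemma 2.6, and (iii) follows from (2.2). □

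### 3.2. Eigenvalue criteria

Consider a second population, whose parameters are marked with primes. Its number of spikes $k'$ may differ from $k$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**THEOREM 3.2.** *Suppose that both populations satisfy (C1)–(C3), with the same $p$ and $n$.*

(i) *If an eigenvalue criterion $\hat k$ satisfies $P_n(\hat k=k)\to1$, then also $P_n'(\hat k=k)\to1$. Thus, when $k\ne k'$, no eigenvalue criterion is consistent for both populations.*

(ii) *Let $\kappa=\kappa'$. Among all tests of $P_n$ against $P_n'$, the smallest sum of the two error probabilities tends to $2\Phi(-\Delta/2)$. The largest power at level $\alpha\in(0,1)$ tends to $\Phi(\Delta-z_\alpha)$. Here*
$$\Delta^2=\frac{(\beta_1-\beta_1')^2}{2+\kappa}+\sum_{j\ge2}\frac{(\beta_j-\beta_j')^2}{2j}. \tag{3.2}$$

(iii) *Let $\kappa$ and $\kappa'$ be arbitrary. Among scale invariant tests based on the eigenvalues, the conclusions of (ii) hold with*
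$$\Delta^2=\frac{(\beta_2+\kappa-\beta_2'-\kappa')^2}4+\sum_{j\ge3}\frac{(\beta_j-\beta_j')^2}{2j}. \tag{3.3}$$

*In (ii) and (iii), linear spectral statistics of $\ell$ and of $p\ell/\tau$, respectively, approach the limits arbitrarily closely.*

**PROOF.** Both laws are mutually contiguous with $Q_n$, which gives (i).

By (2.2), the experiment $(P_n,P_n')$ converges to $(\Gamma_{\kappa,h},\Gamma_{\kappa',h'})$. When $\kappa=\kappa'$, the limit is a normal shift whose Mahalanobis length is given by (3.2). Its log likelihood ratio is linear in the coordinates and is approximated by its partial sums. The Neyman–Pearson lemma gives (ii), and tests based on these partial sums approach the limits.

A scale invariant test is a function of $\ell^\circ=p\ell/\tau$. Under $Q_n$, $Z_1$ is independent of $\ell^\circ$. Also $Z_j(\ell^\circ)-Z_j(\ell)=o_P(1)$ for $j\ge2$, by (A.10) below. Under $\rho(Z)Q_n$, the density of $\ell^\circ$ relative to its law under $Q_n$ is therefore
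$$\int\rho(z_1,Z_2(\ell^\circ),Z_3(\ell^\circ),\dots)\,\mathcal N(0,2)(dz_1)+o_{L^1}(1).$$
So the limit experiment for $\ell^\circ$ is obtained by deleting the first coordinate. It is a normal shift whose length is given by (3.3). □

### 3.3. Discussions and further remarks

If $\lambda_k>1+\sqrt c$, then counting the eigenvalues above $(1+\sqrt c)^2+\epsilon$ is consistent for small $\epsilon>0$. This follows from Lemma 2.1 of Bai, Choi and Fujikoshi (2018). Together with Theorem 3.2(i), it shows that $1+\sqrt c$ is the exact threshold for eigenvalue criteria, for every density satisfying (C3). Procedures that succeed below this threshold must use more than the spectrum of $S_n$.

Theorem 3.1 also transfers results from the Wishart ensemble without any further comparison argument. An event for the spectrum whose probability tends to one under $Q_n$ has the same property under $P_n$. Moreover, suppose that a statistic converges under $Q_n$, jointly with $Z$, to a limit that is independent of the limit of $Z$. By the definition of $\rightsquigarrow$, it has the same limit law under $P_n$. The statistic may involve every eigenvalue, at any resolution.

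Some regularity of the population is necessary. For a discrete population, $P_n$ is purely atomic and hence singular with respect to $Q_n$. For $\pm1$ coordinates, $\operatorname{tr}S_n-\operatorname{tr}\Sigma\to0$ in probability, so the trace detects every fixed spike.

## 4. Examples

Condition (C3) holds, after standardization, for the logistic, skew-normal and lognormal laws, and for finite mixtures of nondegenerate normal laws. It also holds for densities proportional to $e^{-V}$ with $V$ a polynomial. No symmetry and no normal convolution factor is required. The condition excludes the Student and chi-square laws.

For testing $M_0$ against one spike $\lambda_1=1+h$, formula (3.2) becomes
$$\Delta^2=-\frac12\log\Big(1-\frac{h^2}c\Big)-\frac{\kappa}{2(2+\kappa)}\,\frac{h^2}c.$$
The table evaluates Theorem 3.2 for $c=1/3$ and $\lambda_1=1.5$.

| Setting | $\Delta^2$ | Smallest sum of errors |
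|---|---|---|
| Normal population | 0.693 | 0.68 |
| Logistic population ($\kappa=1.2$) | 0.553 | 0.71 |
| Scale invariant tests, equal kurtosis | 0.318 | 0.78 |
| Scale invariant tests, null kurtosis larger by $h^2/c$ | 0.178 | 0.83 |

The last row shows the cost of not knowing the kurtosis. A change in $\kappa$ imitates the effect of the spike on $Z_2$, and only the statistics of degree three and higher remain informative.

## 5. Concluding remarks and conjectures

Under (C1)–(C3), nonnormality affects the asymptotic likelihood of the sample spectrum only through $\operatorname{tr}S_n$ and $\operatorname{tr}S_n^2$. This settles what eigenvalue criteria can achieve below the separation threshold for these populations. We have not treated $c=1$, populations with only finitely many moments, or models in which subcritical and supercritical spikes occur together.

**CONJECTURE 1.** *Theorem 3.1 holds for every density with finite Fisher information and a finite moment of some order greater than four.*

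**CONJECTURE 2.** *Theorem 3.2(i) remains true if the two populations share, in addition, a fixed number of spikes above $1+\sqrt c$.*

## APPENDIX

### A.1. Proof of Lemma 2.3

Put $\eta=N^{-1/150}$, so that $t=\eta^{1/8}$, and put $n_0=|p-N|$. Add to a $p\times N$ matrix a matrix Brownian motion whose entries have variance $r/N$ at time $r$. The singular values satisfy
$$ds_i=\frac{dB_i}{\sqrt N}+\frac1{2N}\Big\{\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)+\frac{n_0}{s_i}\Big\}dr, \tag{A.1}$$
where the $B_i$ are independent standard Brownian motions. Since $n_0\ge1$, distinct positive initial values remain distinct and positive [Bru (1989, 1991)]. The coefficients are locally Lipschitz, so the solution is strong and unique.

Let $s$ and $\tilde s$ start from $\sqrt\ell$ and $\sqrt{\tilde\ell}$ and be driven by the same $B$. Put $u=s-\tilde s$. By Weyl's inequality, each singular value moves by $O_P(\sqrt t)$, uniformly on $[0,t]$. Thus, with probability tending to one, all of them stay in a fixed compact subset of $(0,\infty)$.

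*Step 1: Contraction.* Subtracting the two equations gives
$$\dot u_i=-\frac1{2N}\Big\{\sum_{j\ne i}\Big(\frac{u_i-u_j}{(s_i-s_j)(\tilde s_i-\tilde s_j)}+\frac{u_i+u_j}{(s_i+s_j)(\tilde s_i+\tilde s_j)}\Big)+\frac{n_0u_i}{s_i\tilde s_i}\Big\}.$$
All denominators are positive. Multiplying by $u_i|u_i|^{q-2}$ and summing shows that $\|u\|_q$ is nonincreasing for $q=2,3$. By Hölder's inequality, at all times,
$$\|u\|_3\le CN^{-2/3+\epsilon_0},\qquad \|u\|_2^2\le CN^{-1+2\epsilon_0},\qquad \|u\|_1\le CN^{\epsilon_0}. \tag{A.2}$$
For $q=2$ the same calculation gives
$$\frac{d}{dr}\|u\|_2^2\le-\mathcal E,\qquad \mathcal E=\frac1N\sum_{i<j}\frac{(u_i-u_j)^2}{(s_i-s_j)(\tilde s_i-\tilde s_j)}.$$
Hence, on each sample path, there is a time $r_*\le t/2$ at which
$$\mathcal E\le CN^{-1+2\epsilon_0}/t. \tag{A.3}$$

*Step 2: Local averages of $u$ stay small.* For $\operatorname{Im}z>0$ define
$$L(z)=\sum_i\{\log(s_i-z)+\log(-s_i-z)\}+n_0\log(-z),\qquad g=-\partial_zL.$$
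Then $g$ is the Stieltjes transform of a positive measure of mass $p+N$. Put $\psi_z(s)=(s-z)^{-1}+(s+z)^{-1}$. Itô's formula, with the double sum symmetrized, gives
$$dL=\frac1{\sqrt N}\sum_i\psi_z(s_i)\,dB_i-\frac1{4N}\Big\{g^2+\sum_i\psi_z(s_i)^2-\frac{n_0^2}{z^2}\Big\}dr.$$
Let $\Lambda=L-\tilde L$ and $\bar g=(g+\tilde g)/(4N)$. Then
$$d\Lambda=dM+(\bar g\,\partial_z\Lambda+e)\,dr, \tag{A.4}$$
where
$$M_r(z)=N^{-1/2}\sum_i\int_0^r\{\psi_z(s_i)-\psi_z(\tilde s_i)\}\,dB_i$$
and $|e|\le C\|u\|_1N^{-1}(\operatorname{Im}z)^{-3}$. The identity (A.4) provides a version of $M$ that is analytic in $z$.

Let $\mathcal D=\{z:\operatorname{Im}z\ge\eta,\ |z|\le C/\eta\}$, with $C$ large. On the $\eta/2$-neighborhood of $\mathcal D$, Doob's inequality and (A.2) give
$$E\sup_{r\le t}|M_r(z)|^2\le CN^{-2+2\epsilon_0}\eta^{-4}.$$
Integrate this bound over that neighborhood and apply the mean value and Cauchy estimates. With probability tending to one,
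$$\sup_{r\le t,\ z\in\mathcal D}(|M_r|+|\partial_zM_r|)\le N^{-1+2\epsilon_0}\eta^{-5}.$$
Since $|\bar g|\le C/\eta$ on $\mathcal D$, it follows that $|M|+|\bar g\,\partial_zM|+|e|\le\eta$ there.

Now argue pathwise. Fix $r_0\le t$ and $z$ with $\operatorname{Im}z=\eta$ and bounded real part. Solve $\dot z_r=-\bar g_r(z_r)$ backward from $z_{r_0}=z$. The imaginary part increases backward in time and the speed is $O(1/\eta)$, so $z_r\in\mathcal D$. By (A.4),
$$\frac d{dr}(\Lambda-M)_r(z_r)=\bar g\,\partial_zM+e.$$
Apply (2.4) to the real and imaginary parts of $\lambda\mapsto\log(\lambda-z_0^2)$, with a continuous branch on $\mathcal I$. This gives $|\Lambda_0(z_0)|\le C\eta^{-2}N^{-1/50}=C\eta$. Therefore
$$|\Lambda_{r_0}(z)|\le C\eta, \tag{A.5}$$
simultaneously for all such $r_0$ and $z$.

*Step 3: A gain over rigidity.* Work at time $r_*$. Put
$$K_{ij}=\frac{\eta^2}{(s_i-s_j)^2+\eta^2},\qquad D_i=\sum_jK_{ij}.$$
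At $z=s_i+\mathrm i\eta$, Taylor's formula gives $\Lambda(z)=\sum_ju_j\psi_z(s_j)+O(\|u\|_2^2\eta^{-2})$. Also $\operatorname{Im}(s_j-z)^{-1}=K_{ij}/\eta$ and $\operatorname{Im}(s_j+z)^{-1}=O(\eta)$. By (A.2) and (A.5),
$$\max_i\Big|\sum_jK_{ij}u_j\Big|\le C\eta^2N^{\epsilon_0}.$$
Since $2\|u\|_\infty\le\eta$, we have $(s_i-s_j)(\tilde s_i-\tilde s_j)\le2\{(s_i-s_j)^2+\eta^2\}$. Consequently,
$$\sum_iD_iu_i^2=\sum_{i<j}K_{ij}(u_i-u_j)^2+\sum_{i,j}K_{ij}u_iu_j\le2\eta^2N\mathcal E+C\eta^2N^{2\epsilon_0}. \tag{A.6}$$

Let $J=\{i:D_i<N\eta^{3/2}\}$. Cover the singular values by $C/\eta$ intervals of length $\eta$. An interval that contains some $s_i$ with $i\in J$ contains fewer than $2N\eta^{3/2}$ singular values. Thus $|J|\le CN\eta^{1/2}$, and
$$\sum_{i\in J}u_i^2\le|J|^{1/3}\|u\|_3^2\le C\eta^{1/6}N^{-1+2\epsilon_0}.$$
For the other indices use (A.3) and (A.6). Since $\|u\|_2$ is nonincreasing, we obtain, with probability tending to one,
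$$\frac Nt\|u(t/2)\|_2^2\le CN^{2\epsilon_0}\Big(\frac{\eta^{1/6}}t+\frac{\eta^{1/2}}{t^2}\Big)\le CN^{1/5000-1/3600}\to0. \tag{A.7}$$

*Step 4: Total variation.* Condition on the values at time $t/2$. The two laws at time $t$ are those of the singular values of two normal matrices. Their means are the diagonal matrices with entries $s(t/2)$ and $\tilde s(t/2)$, and their entries have variance $t/(2N)$. The Kullback–Leibler divergence between these matrices is $N\|u(t/2)\|_2^2/t$. Pinsker's inequality and (A.7) finish the proof. All estimates were uniform in the initial pair. □

### A.2. An additional lemma

**LEMMA A.1.** *For $\nu$ as in Lemma 2.4,*
$$|\ell_j^\nu-q_j|\prec N^{-2/3}\min(j,d+1-j)^{-1/3}.$$
*In particular, $\|\ell^\nu-q\|_3\prec N^{-2/3}$ and $\|\ell^\nu-q\|_1\prec1$.*

**PROOF.** Let $O$ be as in Section 3.1. The matrix $A_\nu OO^\top-X_\nu$ has rank at most $k+1$. By interlacing and Lemma 2.1(i), it suffices to prove that
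$$\ell_1^\nu\le w_+:=b+N^{-2/3+\epsilon},\qquad \ell_d^\nu\ge w_-:=a-N^{-2/3+\epsilon},$$
outside an event of probability $O(N^{-A})$, for every $A$ and every small $\epsilon>0$.

Write $A_\nu/\sqrt N=TW$. Here $\sqrt NW$ consists of $X_\nu$ and $k$ further standard normal rows, and $T$ is deterministic with $TT^\top=\Sigma_t$. We use the fact that, for $B\succ0$, we have $B-YY^\top\succ0$ if and only if $\|Y^\top B^{-1}Y\|_{\rm op}<1$.

There is a deterministic matrix $U$ with $k$ orthonormal columns such that $T^\top T\preceq I+h_*UU^\top$, where $h_*=(1+t)\max_rh_r$. By Lemma 2.1(iii),
$$h_*\|U^\top W(w_+-W^\top W)^{-1}W^\top U\|_{\rm op}\le h_*/\sqrt c+o(1)<1.$$
This proves the upper bound.

Suppose that $c>1$, and let $U_0$ be an orthonormal basis of the kernel of $T$. Then $\ell_d^\nu\ge\lambda_{\min}(W^\top W-W^\top U_0U_0^\top W)$, and
$$\|U_0^\top W(W^\top W-w_-)^{-1}W^\top U_0\|_{\rm op}\le c^{-1/2}+o(1)<1.$$

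Suppose that $c<1$, and put $e=n^{-1/2}(1,\dots,1)^\top$. Since $TT^\top\succeq I_p$, we have $\ell_d^\nu\ge\lambda_{\min}(WW^\top-Wee^\top W^\top)$, and
$$e^\top W^\top(WW^\top-w_-)^{-1}We\le\sqrt c+o(1)<1.$$
This proves the lower bound in both cases. □

### A.3. Proof of Lemma 2.4

Put $\theta=N^{-1/40}$. Choose a grid $E_1,\dots,E_D$ in $\mathcal I$ with mesh $\theta^3$, so that $D\le C\theta^{-3}$, and put $w_e=E_e+\mathrm i\theta$. For a sample covariance matrix $S$, define $V\in\mathbb R^{D+1}$ by
$$V_0=\operatorname{tr}S,\qquad V_e=\operatorname{Im}\operatorname{tr}\log(S-w_e),\quad1\le e\le D.$$
Let $V^\nu$, $V^G$ and $V^R$ be this vector for the model (2.6) with entries of law $\nu$, normal entries and symmetric $\pm1$ entries. The last law has fourth cumulant $-2$, the smallest possible value. Put
$$v_0=1,\quad \chi_0=0,\qquad v_e=\operatorname{Im}\omega(w_e),\quad \chi_e=-\tfrac12\operatorname{Im}\{\omega(w_e)^2\}.$$
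With an independent $g\sim\mathcal N(0,1)$, define
$$\zeta_\kappa=\sqrt{c_n(2+\kappa)}\,g\,v+c_n(2+\kappa)\chi.$$

*Step 1: Comparison.* We claim that, if $\Xi$ and its partial derivatives of order at most three are bounded by one, then
$$|E\,\Xi(V^\nu)-E\,\Xi(V^R+\zeta_{\kappa_n})|\prec D^3N^{-1/2}\theta^{-3}. \tag{A.8}$$
Write $\zeta_{\kappa_n}$ as a sum of $n$ i.i.d. normal vectors. Replace the $\pm1$ columns by $\nu$ columns one at a time, and delete one of these normal vectors at each step.

Consider one step and condition on the other columns. Let $S_-$ be their centered sum of squares and products divided by $N$. Let $z$ be the current column minus their mean. Then $S=S_-+zz^\top/n$. Put
$$R_e=(S_--w_e)^{-1},\qquad R_0=I_p,\qquad Y_e=z^\top R_ez/n.$$
The current column adds $Y_0$ to $V_0$ and $\operatorname{Im}\log(1+Y_e)$ to $V_e$. The conditional mean $\bar Y_e$ of $Y_e$ depends only on the first two moments of the column. It is therefore the same for both entry laws.

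Put $\delta=N^{-1/2}\theta^{-1}$, $m_e=m(w_e)$ and $m_0=1$. The matrix $S_-$ differs by bounded rank from a matrix covered by Lemma 2.1. The two resolvents differ by a matrix of bounded rank and of norm at most $2/\theta$. Hence $\sum_i|(R_e)_{ii}-m_e|^2\prec\theta^{-2}$, and
$$\bar Y_e=c_nm_e+O_\prec(\delta),\qquad \frac1n\sum_i(R_e)_{ii}(R_{e'})_{ii}=c_nm_em_{e'}+O_\prec(\delta).$$

Let $x$ be the standardized vector in the current column. Then $z-x$ is the sum of a vector in the range of $H$ and a vector determined by the other columns. Both have norm $O_\prec(1)$. Standard moment bounds for linear and quadratic forms give
$$\xi_e:=Y_e-\bar Y_e=\frac{x^\top R_ex-\operatorname{tr}R_e}n+O_\prec\Big(\frac1{N\theta}\Big),\qquad \xi_e\prec\delta.$$
For entries with fourth cumulant $\kappa_*$ and symmetric matrices $B,B'$,
$$E(x^\top Bx-\operatorname{tr}B)(x^\top B'x-\operatorname{tr}B')=2\operatorname{tr}BB'+\kappa_*\sum_iB_{ii}B'_{ii}.$$
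Thus passing from $\pm1$ entries to $\nu$ entries increases the conditional mean of $\xi_e\xi_{e'}$ by
$$\frac{c_n(2+\kappa_n)}n\,m_em_{e'}+O_\prec(\delta^3).$$
The same holds with the second factor conjugated.

By (2.1), $|1+c_nm_e|$ is bounded below. So, for $e\ge1$,
$$\log(1+Y_e)=\log(1+\bar Y_e)+\frac{\xi_e}{1+\bar Y_e}-\frac{\xi_e^2}{2(1+\bar Y_e)^2}+O_\prec(\delta^3).$$
Center the increment of $V$ at the common point with coordinates $\bar Y_0$ and $\operatorname{Im}\log(1+\bar Y_e)$, and use $m/(1+c_nm)=\omega$. The change of entry law increases the mean of the centered increment by $c_n(2+\kappa_n)\chi/n$. It increases its second moment matrix by $c_n(2+\kappa_n)vv^\top/n$. Both statements hold entrywise up to $O_\prec(\delta^3)$.

These are the first two moments of the deleted normal vector, to the same accuracy. A second order Taylor expansion of $\Xi$ therefore bounds the error of one step by $O_\prec(D^3\delta^3)$. The exceptional events are negligible, because $\Xi$ is bounded and the increments have polynomially bounded moments. Summing over the $n$ steps proves (A.8). The same proof applies to $V^G$, with $\zeta_0$.

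*Step 2: Coupling.* For a Borel set $\mathcal B$, let $\mathcal B^\theta$ be its $\theta$-neighborhood in the maximum norm. Convolve the indicator of $\mathcal B^\theta$ with a product mollifier of width $\theta$. The partial derivatives of the result, up to order three, are $O(\theta^{-3})$. By (A.8),
$$P(V^\nu\in\mathcal B)\le P(V^R+\zeta_{\kappa_n}\in\mathcal B^{2\theta})+O_\prec(N^{-1/2}\theta^{-15}).$$
The error tends to zero uniformly in $\mathcal B$. By the theorem of Strassen (1965), the two vectors can be coupled to be $O(\theta)$ apart with probability tending to one.

Do the same for $V^G$. Extend both couplings to the spectra by conditional distributions, and glue them along $(V^R,g)$. With probability tending to one,
$$V^\nu=V^R+\zeta_{\kappa_n}+O(\theta),\qquad V^G=V^R+\zeta_0+O(\theta).$$

A $\pm1$ vector has squared norm $p$. The other contributions to $NV_0^R$, from $H$ and from the centering, fluctuate by $O_\prec(\sqrt N)$. Therefore $V_0^R=\operatorname{tr}\Sigma_t+O_\prec(N^{-1/2})$, and so $\sqrt{2c_n}\,g=V_0^G-\operatorname{tr}\Sigma_t+O(\theta)$. Put
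$$\alpha=(\sqrt{1+\kappa_n/2}-1)(V_0^G-\operatorname{tr}\Sigma_t),$$
which is $O_\prec(1)$. We obtain, for $1\le e\le D$,
$$V_e^\nu-V_e^G=\operatorname{Im}\Big\{\alpha\,\omega(w_e)-\frac{c_n\kappa_n}2\omega(w_e)^2\Big\}+O(\theta). \tag{A.9}$$

*Step 3: The transformed spectrum.* Let $\tilde\ell=\mathcal T_{\kappa_n,\operatorname{tr}\Sigma_t}\ell^G$. By (2.5),
$$\tilde\ell_i-\ell_i^G=\frac{\ell_i^G}p\Big\{\alpha+\frac{\kappa_n}2(\ell_i^G-1-c_n)\Big\}+O_\prec(N^{-2}).$$
Lemma A.1 shows that $\ell^\nu$ and $\tilde\ell$ lie well inside $\mathcal I$, and that
$$\|\ell^\nu-\tilde\ell\|_3\prec N^{-2/3},\qquad \|\ell^\nu-\tilde\ell\|_1\prec1.$$
Both sequences are strictly decreasing with probability tending to one. Lemma A.1 and the last identity in (2.1) also give, for $w=w_e$,
$$\sum_i\log\frac{\tilde\ell_i-w}{\ell_i^G-w}=\alpha\,\omega(w)-\frac{c_n\kappa_n}2\omega(w)^2+O_\prec(N^{-1}\theta^{-2}).$$
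Comparing with (A.9), we see that the function
$$\Theta(E)=\operatorname{Im}\sum_i\{\log(\ell_i^\nu-E-\mathrm i\theta)-\log(\tilde\ell_i-E-\mathrm i\theta)\}$$
is $O(\theta)$ on the grid. Its Lipschitz constant is at most $\|\ell^\nu-\tilde\ell\|_1\theta^{-2}$. Thus $\sup_{\mathcal I}|\Theta|\le N^\epsilon\theta$ with probability tending to one, for each $\epsilon>0$.

Let $\mathfrak n$ be the difference of the counting functions of $\ell^\nu$ and $\tilde\ell$. Let $\Pi_\theta$ be the Poisson kernel of width $\theta$. Then
$$\Theta=-\pi\,\Pi_\theta*\mathfrak n,\qquad \int|\mathfrak n|=\|\ell^\nu-\tilde\ell\|_1,\qquad \sum_i\{\varphi(\ell_i^\nu)-\varphi(\tilde\ell_i)\}=-\int\varphi'\mathfrak n.$$
Suppose that $\|\varphi'\|_\infty+\|\varphi''\|_\infty\le1$. After multiplying $\varphi'$ by a fixed cutoff, we may assume that it is supported in $\mathcal I$. Then $\|\varphi'-\Pi_\theta*\varphi'\|_\infty\le C\theta\log(1/\theta)$. Consequently,
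$$\Big|\int\varphi'\mathfrak n\Big|\le C\sup_{\mathcal I}|\Theta|+C\theta\log(1/\theta)\int|\mathfrak n|\le N^{-1/50}$$
with probability tending to one, simultaneously for all such $\varphi$. This is (2.4). □

### A.4. Proof of Lemma 2.5

Put $s=t/(1+t)$, and let $\phi_s$ be the $\mathcal N(0,s)$ density. For a large fixed integer $K$, define
$$f_s=\sum_{j<K}\frac{(-s/2)^j}{j!}f^{(2j)}.$$
By (C3), every derivative of $f$ is integrable against every polynomial. Here we use that all derivatives of $f$ vanish almost everywhere on $\{f=0\}$.

Differentiating $f_s*\phi_s$ in $s$ leaves only a multiple of $s^{K-1}f^{(2K)}*\phi_s$. Hence $\|f_s*\phi_s-f\|_1\le Cs^K$. Integration by parts shows that $f_s$ has mass 1, mean 0 and second moment $1-s$, and that its fourth moment tends to $Ex^4$.

Write $f_s=f(1+\varrho_s)$. By (C3), $E|\varrho_s(x)|^q\le C_qs^q$ for every $q$. The negative part of $f_s$ therefore satisfies
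$$\int(1+x^4)(f_s)_-\,dx\le E(1+x^4)|\varrho_s(x)|^K\le Cs^K.$$
Let $\xi'$ have density proportional to $(f_s)_+$. All its moments are bounded. Its mean is $O(s^K)$ and its variance is $1-s+O(s^K)$. An affine change gives $\xi''$ with mean 0, variance $1-s$ and $E|\xi''-\xi'|=O(s^K)$.

After convolution with $\phi_s$, this change costs $O(s^{K-1/2})$ in total variation. So the law of $\xi''+\sqrt s\,g$ is within $O(s^{K-1/2})$ of $f$. Take $\nu_n$ to be the law of $\xi''/\sqrt{1-s}$, and take $K>2401$. □

### A.5. Proof of Lemma 2.6

We first make a general observation. Let $\mathcal L_n$ be Markov kernels on spectra. Let $\Psi$ be an invertible coordinatewise affine map that changes only finitely many coordinates. Suppose that:

(a) $\mathcal L_nQ_n\rightsquigarrow\Psi\Gamma_0$;

(b) when the input has law $Q_n$, each coordinate of $Z(\text{output})-\Psi(Z(\text{input}))$ is $o_P(1)$.

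Then $P_n'\rightsquigarrow\Gamma$ implies $\mathcal L_nP_n'\rightsquigarrow\Psi\Gamma$. Indeed, for $\rho$ as in the definition, (b) gives
$$\|\mathcal L_n(\rho(Z)Q_n)-\rho(\Psi^{-1}Z)\,\mathcal L_nQ_n\|\le E|\rho(Z(\text{input}))-\rho(\Psi^{-1}Z(\text{output}))|\to0.$$
By (a), the second measure corresponds to $\Psi(\rho\Gamma_0)$ in the sense of $\rightsquigarrow$. Since kernels contract total variation, the claim follows on letting $\rho\Gamma_0$ approach $\Gamma$. It remains to check (a) and (b) for $\mathcal K$, $\mathcal T_1$ and $\mathcal T_2$.

*The kernel $\mathcal K$.* Take $\Psi$ to be the identity. Then (a) holds because $\mathcal KQ_n=Q_n$. Under $Q_n$, the kernel runs the stationary Ornstein–Uhlenbeck process on the standard normal data matrix for a time $O(t)$. Hence
$$E\{Z_j(\text{output})-Z_j(\text{input})\}^2\le Ct\,E|\nabla Z_j|^2=O(t),$$
because $|\nabla\sum_i\varphi(\ell_i)|^2=4N^{-1}\sum_i\ell_i\varphi'(\ell_i)^2$. This proves (b).

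*The effect of $\mathcal T_1$ and $\mathcal T_2$ on $Z$.* Put $\varpi_i=\ell_i-1-c_n$. Suppose that $\ell_i$ is replaced by $\ell_i\{1+(\alpha+\vartheta\varpi_i)/p\}$, with $\alpha,\vartheta=O_P(1)$. The polynomials $C_j'$ are orthogonal for the semicircle law on $[-2,2]$, and $x\,dF(x)$ is a semicircle law. Taylor's formula therefore shows that, under $Q_n$, $Z_j$ changes by
$$\frac\alpha{\sqrt c}\,1_{\{j=1\}}+2\vartheta\,1_{\{j=2\}}+o_P(1). \tag{A.10}$$
Thus (b) holds for $\mathcal T_1$ with $z_1\mapsto\beta_1+\sigma(z_1-\beta_1)$, and for $\mathcal T_2$ with $z_2\mapsto z_2+\kappa$. The composition of these maps carries $\Gamma_{0,h}$ to $\Gamma_{\kappa,h}$.

*Condition (a) for $\mathcal T_1$.* Under $Q_n$, $N\tau$ has the $\chi^2_{Np}$ law and is independent of $\ell/\tau$. The map $\mathcal T_1$ fixes $\ell/\tau$ and acts affinely on $\tau$. The density of $Z_1$ converges in $L^1$ to that of $\mathcal N(0,2)$, which gives (a).

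*Condition (a) for $\mathcal T_2$.* Interchanging $p$ and $N$, and dividing the eigenvalues by $c_n$, leaves $\mathcal T_2$ and $Z$ unchanged. So we may assume that $p<N$. The density of $Q_n$ is
$$\mathfrak q(\ell)\propto\prod_i\ell_i^{(N-p-1)/2}e^{-N\ell_i/2}\prod_{i<j}(\ell_i-\ell_j).$$
Put $\vartheta=\kappa_n/2$. On $\mathcal I^p$ the map $\mathcal T_2$ is injective. If $J$ is its Jacobian, then $\Omega=\log\{\mathfrak q(\mathcal T_2\ell)J/\mathfrak q(\ell)\}$ equals
$$\frac{N-p-1}2\sum_i\log\Big(1+\frac{\vartheta\varpi_i}p\Big)-\frac{N\vartheta}{2p}\sum_i\ell_i\varpi_i+\sum_{i\le j}\log\Big\{1+\frac\vartheta p(\varpi_i+\varpi_j+1+c_n)\Big\}.$$
The terms linear in $\vartheta$ add up to
$$\frac\vartheta p\Big\{-\frac N2\sum_i\varpi_i^2+\frac12\sum_i\varpi_i+\frac{(1+c_n)p(p+1)}2\Big\}=-\frac\vartheta2Z_2+o_P(1).$$
Under the MP law, $\varpi$ has mean $-c$ and variance $c$. So the quadratic terms add up to
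$$-\frac{\vartheta^2}2\Big\{\frac{1-c^2}2+\frac{1+c^2}2\Big\}+o_P(1)=-\frac{\vartheta^2}2+o_P(1).$$
The remainder is $O(1/p)$.

The image under $\mathcal T_2$ of the restriction of $Q_n$ to $\mathcal I^p$ has density $e^{-\Omega(\ell)}$ at the point $\mathcal T_2\ell$, relative to $Q_n$. By (A.10), under the image law this density equals
$$\exp\{\kappa Z_2/4-\kappa^2/8+o_P(1)\},$$
where $Z_2$ is now evaluated at the image point. The function $\exp(\kappa z/4-\kappa^2/8)$ is the density of $\mathcal N(\kappa,4)$ relative to $\mathcal N(0,4)$.

Let $\rho$ be this function truncated at a large constant. The common mass of $\mathcal T_2Q_n$ and $\rho(Z_2)Q_n$ is asymptotically as close to one as we wish. The total mass of $\rho(Z_2)Q_n$ is at most $1+o(1)$. This proves (a), and the lemma. □
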